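# When Is Revenue Sharing Optimal? A Critical Serving Capacity for Crowdsourced Edge Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourced mobile edge caching and sharing (Crowd-MECS), a content provider (CP) sells a content to edge devices (EDs) and rewards some of them for caching it and serving up to $B$ peers each. Each ED privately knows her valuation and her caching cost. We determine when a CP that chooses one price and one revenue sharing ratio does as well as it could with any mechanism, including randomized ones.

We consider one content and a continuum of risk-neutral EDs with independent valuations and costs. Valuations have a monotone hazard rate, and costs have a positive, continuously differentiable density on an interval starting at zero. Every such cost distribution has an explicit *critical capacity* $B^*\in[0,\infty]$. If $B\ge B^*$, every mechanism with positive profit is matched or beaten by a revenue sharing scheme in both the CP's profit and the EDs' welfare. If $B<B^*$, then for some valuation distribution in the class and some delivery cost, a menu with one lottery earns more than every revenue sharing scheme. Nonincreasing cost densities have $B^*\le 1$, and uniform costs have $B^*=1$. Without the capacity condition, no menu of bounded size guarantees any fixed fraction of the optimal profit.

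## I. Introduction

### A. Background and Motivation

A content provider can lower its delivery bill by paying its own customers to cache a content and pass it on. The same device is then both a buyer and a potential supplier, and the provider knows neither its willingness to pay nor its cost of supply.

Jiang *et al.* [1] modeled this market as a two-stage game, called Crowd-MECS. The CP announces the share of the content price that goes to a device serving a peer, and the EDs then choose whether to cache, to request, or to stay out. They studied the equilibrium and the best sharing ratio for a given price and uniformly distributed types. Other work on peer-assisted delivery and edge caching also analyzes particular pricing rules [2], [3]. This leaves the underlying design question open: could some other rule do better?

With one private parameter, Myerson's theory [4] would answer the question. With two, optimal mechanisms can require lotteries and infinite menus [5], [6]. For correlated values, bounded menus can lose an unbounded factor [7], [8], whereas for a unit-demand buyer with independent nonnegative values, prices lose only a constant factor [9].

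Three works are closest to ours.

- Rochet and Stole [10] optimize nonlinear tariffs for a buyer with a private taste and a private outside option. Our valuation plays the role of their outside option, but we also let the seller randomize participation.
- Bikhchandani and Mishra [11] give sufficient conditions for deterministic pricing of two goods sold in a fixed order.
- Paramahamsa [12] studies a good sold together with a revenue-generating bad. That paper gives necessary conditions for a two-tier menu to be optimal, and sufficient conditions to be checked at candidate prices.

The sufficiency results in [11] and [12] assume a McAfee–McMillan condition on the density, which fails for exponential valuations. We need no such condition, and our condition on costs is exact for optimality against all valuations with a monotone hazard rate.

### B. Solution and Contribution

We keep the physical model of [1] and allow the CP any mechanism. In particular, the CP chooses the price as well as the sharing ratio.

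The key feature of Crowd-MECS is that a cache is useful only if there are requesters to serve. It therefore suffices to recruit at most a fraction $1/(B+1)$ of the customers, which confines the marginal caching cost to a low quantile. We identify exactly how low that quantile must be to rule out profitable lotteries. Our contributions are as follows.

- *Exact optimality.* For independent types, valuations with a monotone hazard rate, and $B\ge B^*$, revenue sharing attains the entire positive-profit part of the frontier between profit and ED welfare (Theorem 1(a)). This covers the uniform model of [1] for every $B\ge1$.
- *A matching converse.* For every cost distribution in our model and every $B<B^*$, optimality fails for some such valuation distribution and some delivery cost (Theorem 1(b)).
- *Unbounded loss.* Over all cost distributions, menus of bounded size guarantee no fraction of the optimal profit, even with independent types and a monotone hazard rate (Theorem 2).
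- *Finite crowds.* Under the assumptions of Theorem 1(a), no auction among $I$ devices beats two posted prices by more than $O(\sqrt I)$ in total profit (Proposition 5).

Our upper bound uses integration by parts against a multiplier, a standard method in multidimensional screening [5], [6], [13]. The new work lies in constructing the multiplier and deriving its signs from the capacity constraint.

Section II gives the model and Section III the game. Section IV defines the critical capacity, Section V states the main results, and Section VI concludes. All proofs are in the appendices.

## II. System Model

### A. Network Model

There are one CP, one content, and a unit mass of EDs. Following [1], an ED has one of three roles:

- An *agent* gets the content from the cloud, caches it, and can serve up to $B>0$ units of demand.
- A *requester* gets the content without caching it.
- An *alien* does not get the content.

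If the masses of agents and requesters are $Y$ and $R$, then agents serve $\min\{R,BY\}$ requests and the cloud serves the rest.

### B. CP Model

A cloud delivery costs the CP $s_{\rm cd}$. An upload or a download costs an ED $s$, where $0\le s<s_{\rm cd}$. These costs are public. We write
$$k=s_{\rm cd}+s,\qquad \delta=s_{\rm cd}-s .$$
A cloud delivery thus costs $k$ in total, and a peer delivery costs $k-\delta=2s$. The CP can commit to its mechanism, and assigned roles are carried out.

### C. ED Model

EDs are risk neutral. Each has a private valuation $w\ge0$ and a private caching cost $c$, drawn independently from $F$ and $G$. We make two standing assumptions.

- $F$ has a density $f$ and a *monotone hazard rate* (MHR), meaning that $D=1-F$ is log-concave on $\mathbb R$. Every log-concave density qualifies.
- $G$ has a density $g$ that is positive and continuously differentiable on $(0,\bar c)$, with $\bar c\le\infty$, and zero elsewhere.

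We write $h=f/D$ and $\bar G=1-G$.

## III. Two-Stage Game Formulation

### A. General Mechanisms

In Stage I, the CP posts a *menu* of options $(x,y,t)$ with $0\le y\le x\le1$. Here $x$ is the probability of getting the content and $y$ is the probability of being an agent. The outlay $t$ is the ED's net payment plus her expected transmission costs. A menu is a closed set that contains $(0,0,0)$ and on which $t$ is bounded below.

In Stage II, each ED picks a best option and obtains
$$u(w,c)=\max_{(x,y,t)}\,(wx-cy-t).$$

Menus represent all incentive compatible and individually rational mechanisms. To see this, take the closure of the set of expected outcomes and add the null option. Outlays are bounded below because a fixed type prefers her own outcome to every other.

The function $u$ is convex, with gradient $(x,-y)$ almost everywhere, so ties do not matter. If $t\ge-C$ on the menu, then $u$, $|t|$ and $cy$ are all at most $|w|+C$ at the chosen option.

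Let $X=\mathbb E[x]$, $Y=\mathbb E[y]$ and $R=X-Y$. The CP's profit and the EDs' welfare are
$$\mathcal V=\mathbb E[t]-kX+\delta\min\{R,BY\},\qquad \mathcal W=\mathbb E[u]. \tag{1}$$

### B. Revenue Sharing

A *two-price menu* $(r,\Psi)$, with $\Psi\ge0$, consists of $(0,0,0)$, $(1,0,r)$ and $(1,1,q)$, where $q=r-\Psi$. An ED buys when $w>P(c):=\min\{q+c,r\}$, and a buyer caches when $c<\Psi$. Hence
$$R=\bar G(\Psi)D(r),\qquad Y=\int_0^\Psi g(c)D(q+c)\,dc. \tag{2}$$

A *revenue sharing scheme* [1] charges every buyer a price $p>0$ and pays an agent $\eta p$ per request served, where $\eta\in[0,1]$. With $r=p+s$, an equilibrium is a sharing benefit $\Psi$ satisfying
$$\Psi=(\eta p-s)^+\min\{R/Y,\,B\}, \tag{3}$$
where $R$ and $Y$ are given by (2), and $R/Y=\infty$ if $Y=0$.

**Proposition 1.** *An equilibrium of a revenue sharing scheme has the profit and welfare of the two-price menu $(p+s,\Psi)$. Conversely, suppose a two-price menu has $r>s$ and*
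$$R\ge BY,\qquad 0\le\Psi\le B(r-2s). \tag{4}$$
*Then it is the unique equilibrium of the scheme $p=r-s$, $\eta=(s+\Psi/B)/p$.*

The proof is in Appendix A.

## IV. The Critical Serving Capacity

Let $\phi(c)=c+G(c)/g(c)$ be the virtual cost. For $0<\psi<z<\bar c$, define
$$\Delta(\psi,z)=\int_\psi^z\big(\phi(\psi)-c\big)g(c)\,dc-\frac{G(\psi)}{\bar G(\psi)}\int_\psi^z\bar G(c)\,dc .$$

**Definition 1 (Critical Capacity).** *A cost $\psi$ is improvable if $\Delta(\psi,z)>0$ for some $z$. Let $c^*$ be the infimum of the improvable costs, with $c^*=\bar c$ if there are none. The critical capacity of $G$ is*
$$B^*(G)=\bar G(c^*)/G(c^*)\in[0,\infty].$$

To interpret $\Delta$, suppose that EDs with cost below $\psi$ cache and that a cache is worth $\phi(\psi)$ to the CP. The CP could offer a small probability of caching to the costs in $(\psi,z)$, and raise the requester price enough to make them accept it. The first term of $\Delta$ measures the caching surplus gained. The second measures the profit lost through the higher prices.

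The next result gives a simpler test. Let $c_B$ satisfy $G(c_B)=1/(B+1)$, and let $\ell=\log(G/\bar G)$ be the log-odds of the cost.

**Proposition 2.** *We have $B\ge B^*(G)$ if and only if both of the following hold:*

- *(C1) $\ell$ is concave on $(0,c_B]$;*
- *(C2) $B\int_{c_B}^z(\phi(c_B)-c)g(c)\,dc\le\int_{c_B}^z\bar G(c)\,dc$ for all $z\in(c_B,\bar c)$.*

**Proposition 3.**

- *(a) If $G^{1/\alpha}$ is concave on $(0,\bar c)$ for some $\alpha\ge1$, then $B^*\le\alpha$. In particular, $B^*\le1$ if $g$ is nonincreasing.*
- *(b) If $G(c)=c^\alpha$ on $(0,1)$ with $\alpha\ge1$, then $B^*=\alpha$.*
- *(c) If $\ell$ is concave on $(0,\bar c)$, as it is for exponential costs, then $B^*=0$.*

Both proofs are in Appendix B.

## V. The CP's Optimal Mechanism

### A. Weighted Profit and Welfare

We first solve the problem for smooth valuation densities and the objective
$$J_\rho=\mathcal V+(1-\rho)\mathcal W,\qquad 0<\rho\le1 .$$
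For this auxiliary step, valuations range over all of $\mathbb R$.

**Proposition 4.** *Let $B\ge B^*(G)$. Let $F$ be MHR, with finite mean and a continuous positive density on $\mathbb R$. For each $\rho\in(0,1]$, exactly one two-price menu with $R\ge BY$ maximizes $J_\rho$ over all menus. This menu satisfies (4) and $\Psi\le c_B$. It depends continuously on $\rho$, and its profit tends to zero as $\rho\to0$.*

The proof, in Appendix C, is the core of the paper. It turns the first-order conditions for two prices into an upper bound on every mechanism.

### B. Exact Characterization

**Theorem 1 (Optimality of Revenue Sharing).** *In the model of Section II, fix the cost distribution $G$ and the capacity $B>0$.*

- *(a) Suppose $B\ge B^*(G)$. For every MHR distribution $F$, all $0\le s<s_{\rm cd}$, and every menu with positive profit, there is a revenue sharing scheme $(p,\eta)$ whose unique equilibrium gives at least as much profit and at least as much ED welfare. This equilibrium has $R\ge BY$.*
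- *(b) Suppose $B<B^*(G)$. For every $s\ge0$, there are a delivery cost $s_{\rm cd}>s$, an MHR distribution $F$, and a menu with three non-null options whose profit exceeds the supremum over all two-price menus. It therefore exceeds the profit of every revenue sharing scheme.*

The proof is in Appendix D. Thus revenue sharing is profit-optimal for all MHR valuations and all transmission costs exactly when $B\ge B^*(G)$.

For the uniform types of [1], Proposition 3 gives $B^*=1$. Once each agent can serve one requester, nothing is gained from lotteries, partial caching, or rewards that depend on reported types. The tradeoff between profit and ED welfare cannot be eased by such devices either.

### C. Unbounded Loss Below the Critical Capacity

The improvement constructed for Theorem 1(b) is small. For other distributions, it can be arbitrarily large.

**Theorem 2 (Unbounded Loss).** *For every $B>0$, integer $n\ge2$ and $\varepsilon>0$, there are $F$, $G$, $s$ and $s_{\rm cd}$ as in Section II with the following property. The supremum of the profit over all menus is positive, and every menu with at most $n$ non-null options earns less than $\varepsilon$ times that supremum. The same bound holds for every revenue sharing scheme.*

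The proof is in Appendix E. As in [7] and [8], it spreads the profit over many scales, of which each option can exploit only a few. Here, however, the two private parameters are independent.

### D. Finitely Many EDs

Now let there be $I$ EDs with independent types drawn from $F\times G$. The CP may run any Bayesian incentive compatible, interim individually rational mechanism, such as an auction for the agent roles. Its realized profit is (1) with sums over the EDs in place of expectations.

**Proposition 5.** *Let $F$ be MHR and $B\ge B^*(G)$. Suppose such a mechanism has expected profit $V>0$ and expected total ED payoff $W$. Then some two-price menu, offered to every ED, gives expected total payoff at least $W$ and expected profit at least*
$$V-\tfrac{\delta}{2}\sqrt{(B+1)I}.$$

The proof is in Appendix F. In this implementation, each agent receives the fixed reward $\Psi$ and is reimbursed for her uploads.

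## VI. Conclusion

For one content, independent types and MHR valuations, a single number computed from the cost distribution decides whether revenue sharing is always optimal. At or above this critical capacity, a price and a sharing ratio attain every efficient combination of positive profit and ED welfare. Below it, lotteries can help, and for some distributions they help by an unbounded factor.

We have not characterized the optimal menu below the critical capacity. Correlated types, valuations without a monotone hazard rate, and several contents competing for storage also remain open.

## Appendix A: Proof of Proposition 1

Under revenue sharing, the three roles pay $0$, $w-r$ and $w-r-c+\Psi$, exactly as in the two-price menu. Let $S=\min\{R,BY\}$. By (3), $\Psi Y=(\eta p-s)S$. The CP's profit is therefore
$$(p-s_{\rm cd})(X-S)+(1-\eta)pS=(r-k)X-\Psi Y+\delta S,$$
which agrees with (1).

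Conversely, (4) gives $\eta\in[0,1]$, and it gives (3) because $\min\{R/Y,B\}=B$. For fixed $r$, the mass $R$ is nonincreasing in $\Psi$ and $Y$ is nondecreasing. So the right side of (3) is nonincreasing in $\Psi$, and the solution is unique. ∎

## Appendix B: Proofs of Propositions 2 and 3

**Lemma 1.** *Assume (C1) and (C2). Let $0<\psi\le c_B$ and $\psi\le b\le\phi(\psi)$, and put $K(c)=(b-c)g(c)/\bar G(c)$. Then:*

- *(i) $g/G$ is nonincreasing on $(0,c_B]$;*
- *(ii) $K^+$ is nonincreasing on $[\psi,c_B]$;*
- *(iii) $\int_\psi^z[(b-c)g(c)-K(\psi)\bar G(c)]\,dc\le0$ for all $z\in[\psi,\bar c)$.*

*Proof.* We have $\ell'=g/(G\bar G)$, so $g/G=\bar G\ell'$. This proves (i) and shows that $\phi$ increases on $(0,c_B]$.

On $[\psi,c_B]$ we then have $((b-c)G)'=(b-\phi(c))g\le0$. Hence $K^+=[(b-c)G]^+\ell'$ is a product of nonnegative nonincreasing functions, which proves (ii).

The integrand in (iii) equals $(K(c)-K(\psi))\bar G(c)$, and $K(\psi)\ge0$. It is therefore nonpositive for $c\le c_B$ and for $c\ge b$. It remains to bound the integral over $[c_B,z]$ when $b>c_B$. Put
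$$\tau=\frac{b-c_B}{\phi(c_B)-c_B}\in(0,1].$$
For $c\ge c_B$ we have $b-c\le\tau(\phi(c_B)-c)$. By (C2),
$$\int_{c_B}^z(b-c)g\,dc\le\frac{\tau}{B}\int_{c_B}^z\bar G\,dc .$$
Since $BG(c_B)=\bar G(c_B)$, we have $\tau/B=K(c_B)\le K(\psi)$. This proves (iii). ∎

*Proof of Proposition 2.* By definition, $B\ge B^*$ if and only if no $\psi<c_B$ is improvable. If (C1) and (C2) hold, Lemma 1(iii) with $b=\phi(\psi)$ gives $\Delta(\psi,z)\le0$ for every such $\psi$.

If (C1) fails, then $\ell''(\psi)>0$ for some $\psi<c_B$. With $b=\phi(\psi)$ we get $K'(\psi)=(b-\psi)G(\psi)\ell''(\psi)>0$. Hence
$$\Delta(\psi,z)=\int_\psi^z(K(c)-K(\psi))\bar G(c)\,dc>0$$
for $z$ slightly above $\psi$.

If (C2) fails, then $c_B$ is improvable. By continuity, so is some smaller cost. ∎

*Proof of Proposition 3.* (a) Concavity of $G^{1/\alpha}$ means $g'/g^2\le(\alpha-1)/(\alpha G)$. Thus
$$\frac{\ell''}{\ell'}=\frac{g'}{g}-\frac gG+\frac g{\bar G}\le g\Big(\frac1{\bar G}-\frac1{\alpha G}\Big). \tag{5}$$
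The right side is nonpositive for $c\le c_\alpha$, which gives (C1) for $B=\alpha$.

For $c\ge c_\alpha$ we have $\alpha G\ge\bar G$, so $(\bar G/g)'=-1-\bar Gg'/g^2\ge-\alpha$. At $c_\alpha$, the ratio $\bar G/g$ equals $\alpha(\phi(c_\alpha)-c_\alpha)$. Hence $\bar G(c)/g(c)\ge\alpha(\phi(c_\alpha)-c)$ for $c\ge c_\alpha$, which gives (C2).

(b) Part (a) gives $B^*\le\alpha$. Here (5) is an equality, so $\ell''>0$ beyond $c_\alpha$, and (C1) fails for every $B<\alpha$.

(c) The proof of Lemma 1(ii) now applies on all of $[\psi,\bar c)$, so no cost is improvable. For exponential costs with rate $\beta$, the function $\ell=\log(e^{\beta c}-1)$ is concave. ∎

## Appendix C: Proof of Proposition 4

Here $h$ is continuous, positive and nondecreasing on $\mathbb R$. Conditions (C1) and (C2) hold by Proposition 2.

**Step 1: The candidate menu.** Maximize $J_\rho$ over two-price menus with $R\ge BY$. Since $Y\ge G(\Psi)D(r)$, the constraint forces $\Psi\le c_B$. On this set,
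$$\mathcal V=(r-k)X+(B\delta-\Psi)Y. \tag{6}$$

As $r\to\infty$, we have $J_\rho\to0$. As $r\to-\infty$, we have $J_\rho\to-\infty$, because $\mathcal V+\mathcal W$ is bounded above and $\mathcal W\to\infty$. Both limits are uniform in $\Psi$. Also $J_\rho>0$ when $\Psi=0$ and $r>k$. So a maximizer $(r,\Psi)$ exists.

It has $\Psi>0$. Otherwise the first-order condition in $r$ would give $(r-k)h(r)=\rho$, so $r>k$. By (6), a small positive $\Psi$ would then be feasible and strictly better.

The constraint function $R-BY$ has a strictly negative derivative in $\Psi$ at fixed $r$. So there is a Lagrange multiplier $\mu\ge0$ with $\mu(R-BY)=0$. Put
$$a=k-\mu,\qquad b=B\delta-(B+1)\mu,\qquad m=r-a,\qquad \pi=q-a+b .$$
Thus $a$ is the shadow cost of a delivery, $b$ is the shadow value of a cache, and $m$ and $\pi$ are the margins on a requester and on an agent. Note that $\pi-m=b-\Psi$.

The Lagrangian is $mR+\pi Y+(1-\rho)\mathcal W$. In the variables $(r,q)$ we have $\partial_r\mathcal W=-R$ and $\partial_q\mathcal W=-Y$. Stationarity and (2) give
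$$m\,h(r)=\rho+\kappa,\qquad\text{where }\ \kappa=\frac{(b-\Psi)g(\Psi)}{\bar G(\Psi)}, \tag{7}$$
$$\int_0^\Psi g(c)D(q+c)\,[\rho-\pi h(q+c)]\,dc=(b-\Psi)g(\Psi)D(r). \tag{8}$$

Suppose $b<\Psi$. Then $\pi<m$ and $\kappa<0$, so $\pi h(q+c)\le\max\{0,mh(r)\}<\rho$ for $c\le\Psi$. The two sides of (8) would then have opposite signs. Therefore
$$b\ge\Psi>0,\qquad\kappa\ge0,\qquad\pi\ge m>0 .$$
Since $b>0$, we have $\mu<\delta$. Moreover $\Psi\le b\le B(\delta-\mu)=B(a-2s)<B(r-2s)$, so (4) holds.

Since $0\le\mu\le\delta$, every menu satisfies $\delta\min\{R,BY\}\le\mu R+(\delta-\mu)BY$. Substituting $t=wx-cy-u$ in (1) gives, for every menu,
$$J_\rho\le L:=\mathbb E[(w-a)x+(b-c)y-\rho u]. \tag{9}$$
Equality holds for the candidate. It remains to show that the candidate maximizes $L$.

**Step 2: The multiplier.** Define
$$M(c)=\begin{cases}\dfrac1{D(q+c)}\displaystyle\int_0^c g(z)\,[\rho D(q+z)-\pi f(q+z)]\,dz,& c\le\Psi,\\[3mm] \kappa\,\bar G(c),& c\ge\Psi.\end{cases}$$
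By (8), both expressions equal $(b-\Psi)g(\Psi)$ at $\Psi$. So $M$ is bounded and absolutely continuous, has an integrable derivative, and vanishes at both ends of $(0,\bar c)$. Put
$$\theta=\rho-M'/g,\qquad\lambda=b-c-M/g .$$
Differentiating $M$ and using (7), we get
$$\theta(c)=\begin{cases}(\pi-M/g)\,h(q+c)=(q+c-a+\lambda)\,h(q+c),& c<\Psi,\\ (r-a)\,h(r),& c>\Psi.\end{cases} \tag{10}$$
The next three steps establish the signs that we need.

**Step 3: $\theta\ge0$.** This is clear for $c>\Psi$. On $(0,\Psi]$, put $T=\rho G-M$ and $Q=\rho G-\pi g$. By (10), we must show that $T\ge Q$. Direct calculation gives
$$\big(T(c)D(q+c)\big)'=-Q(c)f(q+c),\qquad T(0)=0,\qquad T(\Psi)-Q(\Psi)=m\,g(\Psi)>0 .$$
Write $Q=G\cdot(\rho-\pi g/G)$. The second factor is nondecreasing by Lemma 1(i).

If $Q(c)\le0$, then $Q\le0$ on $(0,c]$, and so $T(c)\ge0\ge Q(c)$.

If $Q(c)>0$, then $Q\ge Q(c)$ on $[c,\Psi]$, and so
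$$T(c)D(q+c)=T(\Psi)D(r)+\int_c^\Psi Q(z)f(q+z)\,dz\ \ge\ Q(c)D(q+c).$$

Thus $\theta\ge0$, that is, $M'\le\rho g$. In particular,
$$M\le\rho G\ \text{ on }[0,\Psi],\qquad b-\Psi\le\rho\,G(\Psi)/g(\Psi). \tag{11}$$

**Step 4: $\lambda\ge0$ on $(0,\Psi)$.** Put $H=M/\bar G$ and $K=(b-c)g/\bar G$. Then $\lambda<0$ exactly when $H>K$, and $H(\Psi)=K(\Psi)=\kappa$.

Suppose $H(c_1)>K(c_1)$ for some $c_1<\Psi$. Let $c_2\in(c_1,\Psi]$ be the first later point where $H=K$. By (11),
$$(b-c_1)g(c_1)<M(c_1)\le G(c_1),$$
so $c_1\le b\le\phi(c_1)$. Lemma 1(ii), applied at $c_1$, shows that $K$ is nonincreasing on $[c_1,\Psi]$. Hence $K\ge\kappa$ there.

On $(c_1,c_2)$ we have $\lambda<0$, so (10) gives $\theta\le mh(r)=\rho+\kappa$. On this interval,
$$\bar G H'=g\,(\rho-\theta+H)\ge g\,(H-\kappa)>0 .$$
Therefore $H(c_2)>H(c_1)>K(c_1)\ge K(c_2)$, a contradiction.

**Step 5: The sign of $\lambda$ beyond $\Psi$.** By (11), $\Psi\le b\le\phi(\Psi)$. Lemma 1(iii) gives
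$$\int_\Psi^z\lambda g\,dc\le0\qquad\text{for all } z\in[\Psi,\bar c). \tag{12}$$

**Step 6: The upper bound.** Take any menu, and let
$$U(c)=\int u(w,c)f(w)\,dw,\qquad\bar y(c)=\int y(w,c)f(w)\,dw .$$
By convexity of $u$, the function $\bar y$ is nonnegative and nonincreasing, and $U'=-\bar y$ almost everywhere. Since $U\ge0$, each of $U(c)$, $\int\bar y$ and $c\,\bar y(c)$ is at most $U(0)<\infty$. So all the integrals below converge absolutely.

Integration by parts gives $\int M\bar y\,dc=\int M'U\,dc$. Therefore
$$L=\mathbb E[(w-a)x]+\int_0^{\bar c}\lambda\,\bar y\,g\,dc-\int_0^{\bar c}\theta\,U g\,dc .$$
We bound the last two terms using three facts.

- Since $u\ge0$ and $\partial_wu=x$, we have $u(w,c)\ge\int_{-\infty}^w x(w',c)\,dw'$. Hence $U(c)\ge\int x(w,c)D(w)\,dw$. The weight $\theta$ is nonnegative by Step 3.
- For $c<\Psi$, Step 4 and $y\le x$ give $\lambda y\le\lambda x$.
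- On $(\Psi,\bar c)$, the nonincreasing function $\bar y$ is a nonnegative mixture of indicators of intervals $(\Psi,z)$. By (12), $\int_\Psi^{\bar c}\lambda\bar yg\,dc\le0$.

Together they give
$$L\le\mathbb E[\Gamma x]\le\mathbb E[\Gamma^+],\qquad \Gamma(w,c)=w-a+\lambda(c)\mathbf 1_{\{c<\Psi\}}-\frac{\theta(c)}{h(w)} . \tag{13}$$
Since $\theta\ge0$ and $h$ is nondecreasing, $\Gamma$ is strictly increasing in $w$. By (10), it vanishes at $w=P(c)$.

The candidate has $u=(w-P(c))^+$, $x=\mathbf 1_{\{w>P(c)\}}$ and $y=x\mathbf 1_{\{c<\Psi\}}$. It makes every inequality above an equality. By (9), it maximizes $J_\rho$ over all menus.

**Step 7: Uniqueness and dependence on $\rho$.** By (13), every maximizer has $x=\mathbf 1_{\{w>P(c)\}}$ almost everywhere. Among two-price menus with $\Psi\le c_B$, this determines $(r,\Psi)$.

By (11), $\kappa\le\rho/B$. Also $r>a>0$. From (7), (11) and Lemma 1(i),
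$$m\le\pi\le C\rho,\qquad\text{where }\ C=\frac{1+1/B}{h(0)}+\frac{G(c_B)}{g(c_B)} .$$
Hence $0\le\mathcal V=mR+\pi Y\le C\rho$. Moreover $(r,\Psi)$ lies in $[0,k+C]\times[0,c_B]$ for every $\rho$. The unique maximizer of a jointly continuous function over a fixed compact set is continuous in the parameter. ∎

## Appendix D: Proof of Theorem 1

### Part (a)

Fix a menu with profit $\mathcal V>0$ and welfare $\mathcal W$.

First let $F$ be as in Proposition 4, and let $(\mathcal V_\rho,\mathcal W_\rho)$ be the outcome of the menu found there. We have $\mathcal V\le\mathcal V_1$ and $\mathcal V_\rho\le\mathcal V_1$.

- If $\mathcal V<\mathcal V_1$, the intermediate value theorem gives $\rho<1$ with $\mathcal V_\rho=\mathcal V$. Optimality for $J_\rho$ then gives $\mathcal W_\rho\ge\mathcal W$.
- If $\mathcal V=\mathcal V_1$, optimality gives $\mathcal W_\rho\ge\mathcal W$ for all $\rho<1$. Letting $\rho\to1$ gives $\mathcal W_1\ge\mathcal W$.

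In both cases, a two-price menu satisfying (4) and $\Psi\le c_B$ is at least as good in profit and in welfare.

Now let $F$ be any MHR distribution as in Section II. It has a finite mean. Let $F_n$ be the law of $w+\xi/n$, where $\xi$ is an independent standard normal variable. A convolution of log-concave functions is log-concave [14], so $F_n$ satisfies the hypotheses of Proposition 4. The densities converge in $L^1$ and the first absolute moments converge, so
$$\int(1+|w|)\,|f_n-f|\,dw\to0. \tag{14}$$

By (14), the profit and welfare of the fixed menu under $F_n$ tend to $\mathcal V$ and $\mathcal W$. For large $n$, let $(r_n,\Psi_n)$ be a dominating two-price menu under $F_n$, as found above.

These menus have $r_n\ge0$ and $\Psi_n\le c_B$, so their outlays are at least $-c_B$. By (14), their values of $R$, $Y$, profit and welfare change by $o(1)$ when $F_n$ is replaced by $F$. The sequence $r_n$ is bounded, since otherwise the profits would tend to zero along a subsequence.

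Any limit point $(r,\Psi)$ therefore satisfies (4) under $F$, with profit at least $\mathcal V$ and welfare at least $\mathcal W$. Its profit is at most $(r-2s)X$, so $r>2s\ge s$. Proposition 1 completes the proof. ∎

### Part (b)

**Step 1: Choosing a cutoff.** We find $b>0$ and an improvable $\psi<c_B$ such that $\psi$ is the unique maximizer of $(b-c)G(c)$.

Let $S(b)$ be the set of maximizers over the support of $G$. It is a nonempty compact subset of $(0,b)$, and $S$ has a closed graph. Since $G$ is strictly increasing, $b<b'$ implies $\max S(b)\le\min S(b')$. Hence $S(b)$ is a singleton for all but countably many $b$.

Since $B<B^*$, some $\psi_0<c_B$ is improvable. Let
$$b_0=\inf\{b:\max S(b)\ge\psi_0\},$$
which is positive and finite. Put $\psi_1=\min S(b_0)$ and $z_1=\max S(b_0)$. The closed graph gives $\psi_1\le\psi_0\le z_1$, and the first-order condition gives $b_0=\phi(\psi_1)$.

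The cost $\psi_1$ is improvable. This is clear if $\psi_1=\psi_0$. Otherwise $\psi_1<z_1$, and the equality of the two maxima gives $\int_{\psi_1}^{z_1}[(b_0-c)g-G]\,dc=0$. Thus
$$\lim_{z\uparrow z_1}\Delta(\psi_1,z)=\int_{\psi_1}^{z_1}\Big[G(c)-\frac{G(\psi_1)}{\bar G(\psi_1)}\bar G(c)\Big]dc>0 .$$

Now let $b\uparrow b_0$ through values where $S(b)$ is a singleton $\{\psi\}$. Then $\psi\to\psi_1$, and the improvable costs form an open set. This yields the required pair, with $b=\phi(\psi)$. Fix $z$ with $\Delta(\psi,z)>0$, and put
$$A=(b-\psi)G(\psi),\qquad\theta_0=1/\bar G(\psi).$$

**Step 2: The instance.** Choose $s_{\rm cd}$ so that $B\delta=b$, and let $w_0=k+1$. Let $D$ equal $1$ up to $w_0$, have slope $-\theta_0$ on $[w_0,w_0+\varepsilon]$, and then fall linearly to zero at $w_1=w_0+\varepsilon+\varepsilon^2$. For small $\varepsilon$, the function $D$ is concave on $(-\infty,w_1]$, so $F$ is MHR.

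By (1), every menu satisfies
$$\mathcal V\le\mathbb E[t-kx+by],\quad\text{with equality if } R\ge BY. \tag{15}$$
We call $t-kx+by$ the *margin* of an option.

**Step 3: Two prices earn at most $1+A+o(\varepsilon)$.** Capping both prices at $w_1$ changes choices only on a null set, so assume $r\le w_1$. By (15),
$$\mathcal V\le(r-k)X+(b-\Psi)^+G(\Psi).$$
If $r\le w_0$, this is at most $1+A$.

Otherwise, $r=w_0+d$ with $0<d\le\varepsilon+\varepsilon^2$. Then $X\le G(\Psi)+\bar G(\Psi)D(r)\le1-\theta_0d\,\bar G(\Psi)$, and so
$$\mathcal V\le1+d\,\big(1-\theta_0\bar G(\Psi)\big)+(b-\Psi)^+G(\Psi).$$
The last term is at most $A$, and it is bounded away from $A$ outside any neighborhood of $\psi$. The coefficient of $d$ is at most $1$ and tends to zero as $\Psi\to\psi$. The supremum is therefore at most $1+A+o(\varepsilon)$.

**Step 4: A lottery earns more.** Let $\gamma=\varepsilon/(z-\psi)$, and offer
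$$(1,1,w_0-\psi),\qquad(1,\gamma,w_0-\gamma\psi),\qquad(1,0,w_0+\varepsilon).$$
These options are preferred, respectively, by the costs below $\psi$, between $\psi$ and $z$, and above $z$. The purchase probabilities are $1$, $1-\theta_0\gamma(c-\psi)$ and $1-\theta_0\varepsilon$.

As $\varepsilon\to0$, we have $R-BY\to\bar G(\psi)-BG(\psi)>0$. So (15) is an equality for small $\varepsilon$, and
$$\begin{aligned}\mathcal V={}&(1+b-\psi)G(\psi)+\int_\psi^z\big(1+\gamma(b-\psi)\big)\big(1-\theta_0\gamma(c-\psi)\big)g\,dc\\&+(1+\varepsilon)(1-\theta_0\varepsilon)\bar G(z).\end{aligned}$$
Use $\theta_0=1+G(\psi)/\bar G(\psi)$ and $\int_\psi^z(c-\psi)g\,dc+(z-\psi)\bar G(z)=\int_\psi^z\bar G\,dc$. This gives
$$\mathcal V=1+A+\varepsilon\,\frac{\Delta(\psi,z)}{z-\psi}+O(\varepsilon^2),$$
which exceeds the bound of Step 3 for small $\varepsilon$. ∎

## Appendix E: Proof of Theorem 2

**The instance.** Fix a large $N$, and then a small $\zeta>0$. Take $s=N^2/2$ and $\delta=N^2/B$, so that $b:=B\delta=N^2<k$. Inequality (15) holds as before.

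Let the shortfall $v=k-w$ have distribution function $(e^{\sqrt v}-1)/Z$ on $[0,N^2]$, where $Z=e^N-1$. The function $\log(e^{\sqrt v}-1)$ is an increasing concave function of $\sqrt v$, so it is concave in $v$. Hence $F$ is MHR.

For $c<b$, write $j=\sqrt{b-c}$. Choose a smooth positive density $g$ on $(0,b+1)$ such that
$$g(c)\le\zeta\min\Big\{1,\frac{e^{-j}}{2j^3}\Big\}\quad\text{for } c<b,\qquad\text{with equality when } j\ge3 .$$
The remaining mass lies above $b$. In the variable $j$, the density is at most $\zeta e^{-j}/j^2$, with equality on $[3,N)$. Also $G(b)\le\zeta N^2$.

**Small menus.** An option with margin $\pi>0$ gives utility $(b-c)y-vx-\pi$. Since $v\ge0$ and $y\le x\le1$, it is chosen only if $b-c-v\ge\pi$. This requires $c<b$ and $\sqrt v\le j-\pi/(2j)$. The option's contribution to the right side of (15) is thus at most
$$\frac{\zeta}{Z}\int_0^\infty\frac{\pi}{j^2}\,e^{-\pi/(2j)}\,dj=\frac{2\zeta}{Z}.$$
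A menu with at most $n$ non-null options therefore earns at most $2n\zeta/Z$.

**A large menu.** For each $i\in[3,N]$, offer the option with $x=1$, $y=1-1/i$ and margin $i$. Also offer the requester option $(1,0,k-\zeta)$, whose margin is $-\zeta$.

An ED with $j\ge3$ gets utility $j^2-j^2/i-i-v$ from option $i$. This is largest at $i=j$, where it equals $j^2-2j-v$ and exceeds the requester utility $\zeta-v$. Since $\sqrt{j^2-2j}\ge j-2$, she buys with probability at least $(e^{j-2}-1)/Z\ge e^{j-3}/Z$. These EDs contribute at least
$$\int_3^N j\cdot\frac{e^{j-3}}{Z}\cdot\frac{\zeta e^{-j}}{j^2}\,dj=\frac{\zeta}{Z}\,e^{-3}\log\frac N3 .$$

Only the requester option has a negative margin. It is chosen only if $v\le\zeta$, so it loses at most $\zeta(e^{\sqrt\zeta}-1)/Z$.

Every ED with $c\ge b$ and $v<\zeta$ chooses the requester option, and no ED with $c\ge b$ caches. Hence $R\ge(1-\zeta N^2)\sqrt\zeta/Z$ and $Y\le\zeta N^2$. For small $\zeta$, this gives $R\ge BY$, so (15) is an equality.

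The large menu thus earns at least $(\zeta/Z)\,(e^{-3}\log(N/3)-o(1))$ as $\zeta\to0$. Choosing $N$ with $e^{-3}\log(N/3)>2n/\varepsilon$ proves the claim about menus. Proposition 1 gives the claim about revenue sharing. ∎

## Appendix F: Proof of Proposition 5

Average the interim rules $(x_i,y_i,t_i)(w,c)$ over the $I$ EDs. The incentive and participation constraints are linear, so the average rule is induced by a menu. Its welfare is $W/I$. Since the minimum is concave, Jensen's inequality shows that its profit (1) is at least $V/I$.

Theorem 1(a) gives a two-price menu with $R\ge BY$, profit at least $V/I$ and welfare at least $W/I$. Offer it to all $I$ EDs. Their expected total payoff is at least $W$.

Let $\chi_i$ equal $1$ for a requester, $-B$ for an agent and $0$ for an alien. These variables are independent, with
$$\mathbb E\chi_i=R-BY\ge0,\qquad\mathbb E\chi_i^2=R+B^2Y\le B+1 .$$
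The expected demand served by agents is $IBY-\mathbb E(\sum_i\chi_i)^-$, and
$$\mathbb E\Big(\sum_i\chi_i\Big)^-\le\frac12\,\mathbb E\Big|\sum_i(\chi_i-\mathbb E\chi_i)\Big|\le\frac12\sqrt{(B+1)I}.$$
Each missing unit costs the CP $\delta$, and all other terms of the profit are linear. ∎

## References

[1] C. Jiang, L. Gao, T. Wang, Y. Jiang, and J. Li, "Crowd-MECS: A novel crowdsourcing framework for mobile edge caching and sharing," arXiv:2003.04481, 2020.

[2] C. Aperjis, M. J. Freedman, and R. Johari, "Peer-assisted content distribution with prices," in *Proc. ACM CoNEXT*, 2008.

[3] H. Sedghani, Z. Seyedi, M. Passacantando, and D. Ardagna, "Decentralized edge caching under budget and storage constraints: A game-theoretic approach," arXiv:2605.04023, 2026.

[4] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, no. 1, 1981.

[5] J.-C. Rochet and P. Choné, "Ironing, sweeping, and multidimensional screening," *Econometrica*, vol. 66, no. 4, 1998.

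[6] C. Daskalakis, A. Deckelbaum, and C. Tzamos, "Strong duality for a multiple-good monopolist," *Econometrica*, vol. 85, no. 3, 2017.

[7] P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg, "Pricing randomized allocations," arXiv:0904.2400, 2009.

[8] S. Hart and N. Nisan, "Selling multiple correlated goods: Revenue maximization and menu-size complexity," arXiv:1304.6116, 2013.

[9] S. Chawla, D. Malec, and B. Sivan, "The power of randomness in Bayesian optimal mechanism design," arXiv:1002.3893, 2010.

[10] J.-C. Rochet and L. Stole, "Nonlinear pricing with random participation," *Rev. Econ. Stud.*, vol. 69, no. 1, pp. 277–311, 2002.

[11] S. Bikhchandani and D. Mishra, "Selling two identical objects," arXiv:2009.11545, 2020.

[12] K. Paramahamsa, "Screening with advertisements," arXiv:2601.22404, 2026.

[13] N. Haghpanah and J. Hartline, "Multi-dimensional virtual values and second-degree price discrimination," arXiv:1404.1341, 2014.

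[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
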